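# The One-Parameter Local Search for Generalized Convex Multiplicative Programming Problems Is PSPACE-Hard to Predict

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kuno and Konno minimize the sum of a convex function and a product of two positive convex functions by searching over one scalar parameter, whose range they first narrow by a local search. It is shown that predicting the outcome of this local search is PSPACE-hard when the three functions are affine, the feasible region is a polytope and the data are written in binary. On our instances the search always halts, either at the global minimum or at a local minimum worse by a constant. With iterates rounded to a number of bits given in unary, the prediction problem is PSPACE-complete. The construction exploits the fact that a step can pass over a local minimum by an amount of third order in its length. We also determine the longest step, computed from the current and the proposed parameter, that never passes a stationary point. With this step the narrowed range always contains the global minimum points, and for affine data the prediction problem belongs to NP.

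**Key words.** nonconvex minimization, convex multiplicative function, local search, alternating minimization, PSPACE-hardness.

## 1. Introduction

In [7, 10], Konno and Kuno reduced the minimization of $f_0(x)+f_1(x)f_2(x)$ over a convex set to that of a function $h(\xi)$ of one positive variable. Each value of $h$ costs one convex program. Section 4.2 of [10] introduces Procedure LS, which solves this program and replaces $\xi$ by the ratio $f_2/f_1$ at the solution. The procedure is run from both ends of the range of $\xi$, and branch-and-bound is then applied between the two outputs. In the experiments reported there, the local search took between 15 and 37 iterations on average.

We will show that this behavior cannot be turned into a guarantee. Already for affine functions on a polytope, Procedure LS can simulate any computation in polynomial space. Global minimization for the same class is NP-hard [11, 13], but its decision version belongs to NP [15]. Unless NP = PSPACE, therefore, the result of the preliminary search is harder to predict than the global minimum itself. The instances use coefficients with polynomially many digits, so there is no conflict with the experiments.

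Results of this type are known for combinatorial local search [12], the simplex method [1, 5] and the $k$-means method [14]. The last is, like LS, an alternating minimization. In those results the iterate is a bit string, a basis or a clustering, which has room for the configuration of a machine. In continuous optimization, finding an arbitrary Karush–Kuhn–Tucker point is complete for the class CLS: approximately for circuit-defined functions of two variables [3], and also for quadratic programs [4], even with two negative eigenvalues [17]. As far as we know, no lower bound has been published for Procedure LS.

Three features distinguish the present case. The objective has a single negative eigenvalue. The procedure remembers only one number, and on our instances that number only increases. Moreover, the update is monotone when $f_0$ is constant, and in general it can pass a stationary point only by a third-order amount. We will store the whole computation in this small overshoot. Storing configurations in the digits of a real number is a familiar idea (see [6]); the task is to make a convex program read and rewrite them.

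Section 2 recalls the procedure, shows by an example that it can discard the global minimum, and states the main theorem. Section 3 contains the construction and the proof. In Section 4, we determine how much the step must be shortened to remove both defects.

## 2. Local Search for the Master Problem

### 2.1. DEFINITION OF THE PROCEDURE

Let $X\subset R^n$ be nonempty, compact and convex. Let $f_0,f_1,f_2$ be convex functions on $R^n$, with $f_1,f_2>0$ on $X$. The problem under study is

$$(\mathrm{GCMP})\left|\begin{array}{ll}\text{minimize}& g_0(x)=f_0(x)+f_1(x)f_2(x)\\ \text{subject to}& x\in X.\end{array}\right. \tag{2.1}$$

For $\xi>0$, its convex subproblem is

$$\mathrm P(\xi)\left|\begin{array}{ll}\text{minimize}& G(x,\xi)=f_0(x)+\dfrac{\xi}{2}f_1(x)^2+\dfrac1{2\xi}f_2(x)^2\\ \text{subject to}& x\in X.\end{array}\right. \tag{2.2}$$

Denote an optimal solution by $x^*(\xi)$ and the optimal value by $h(\xi)$. Since

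$$G(x,\xi)=g_0(x)+\frac{(\xi f_1(x)-f_2(x))^2}{2\xi}, \tag{2.3}$$

the function $h$ attains its minimum, which equals that of $g_0$. Put

$$\tau(\xi)=f_2(x^*(\xi))/f_1(x^*(\xi)).$$

**Procedure LS($\xi$)** [10]

1. Solve $\mathrm P(\xi)$ to obtain $\tau(\xi)$.
2. Stop if $\tau(\xi)=\xi$. If not, replace $\xi$ by $\tau(\xi)$ and repeat. □

We write $\mathrm{LS}_B$ for the same procedure with $\tau(\xi)$ rounded up to a multiple of $2^{-B}$.

**LEMMA 2.1.** (i) *The values of $f_1$ and $f_2$ at $x^*(\xi)$ are uniquely determined and continuous in $\xi$.*

(ii) *$h$ is differentiable, and $h'(\xi)$ has the sign of $\xi-\tau(\xi)$. Thus the stationary points of $h$ are the fixed points of $\tau$.*

(iii) *If $f_0$ is constant, then $\tau$ is nondecreasing.*

*Proof.* (i) If two optimal solutions gave different values, their midpoint would be strictly better. Continuity follows from uniqueness and compactness.

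(ii) The difference $h(\xi')-h(\xi)$ lies between the values of $G(x,\xi')-G(x,\xi)$ at $x=x^*(\xi')$ and at $x=x^*(\xi)$. By (i), $h'(\xi)=(f_1^2-f_2^2/\xi^2)/2$, evaluated at $x^*(\xi)$.

(iii) Here $x^*(\xi)$ minimizes $\xi^2f_1^2+f_2^2$. Comparing the solutions for two parameters shows that $f_1$ is nonincreasing and $f_2$ nondecreasing in $\xi$. □

Let $y_i=f_i(x^*(\xi))$. Move from $x^*(\xi)$ toward a point $x\in X$ and bound each $f_i$ by its chord. This gives

$$(f_0(x)-y_0)+\xi y_1(f_1(x)-y_1)+\frac{y_2}{\xi}(f_2(x)-y_2)\ge0,\qquad\forall x\in X. \tag{2.4}$$

For affine functions, (2.4) is also sufficient for optimality.

A nondecreasing map never carries a point across one of its fixed points. A nonconstant $f_0$ removes this protection.

**EXAMPLE 1.** Let $X=\{x\in R^3\mid x\ge0,\ x_1+x_2+x_3=1\}$ and

$$f_0=45x_1+11x_2,\qquad f_1=x_1+2x_2+3x_3,\qquad f_2=8x_1+16x_2+14x_3 .$$

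All ratios $f_2/f_1$ lie in $[1,8]$. At the three vertices, $f_0+f_1+8f_2$ takes the values $110,141,115$, and $f_0+16f_1+2f_2$ takes the values $77,75,76$. By (2.4), the first vertex solves $\mathrm P(1)$ and the second solves $\mathrm P(8)$. Both LS(1) and LS(8) therefore halt at 8, and the range shrinks to that point. However, $h(8)=43$, while $g_0=42$ at the third vertex. □

### 2.2. COMPLEXITY OF THE PROCEDURE

Call an instance *affine* if $f_0,f_1,f_2$ are affine and $X$ is given by linear inequalities, all with rational data written in binary. Let

$$\xi_{\min}=\min\{f_2(x)/f_1(x)\mid x\in X\}.$$

Let $N\ge2$ be a power of two, and let a Boolean circuit compute a map $S$ of $\{0,\dots,N-1\}$ into itself. Define its *orbit* by

$$c_1=1,\qquad c_{k+1}=S(c_k). \tag{2.5}$$

It is PSPACE-complete to decide whether the orbit reaches 0. Indeed, $S$ can be the transition map of a polynomial-space machine whose initial and accepting configurations are numbered 1 and 0.

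**THEOREM 2.2.** *From the circuit for $S$ one can construct, in polynomial time, an affine instance with $1/2\le f_1,f_2\le2$ on $X$ and a polynomially bounded integer $B_0$ such that the following hold.*

(i) *The only global minimum point of $h$ is $3$.*

(ii) *If the orbit never reaches $0$, then* $\mathrm{LS}(\xi_{\min})$ *halts at $3$.*

(iii) *Otherwise it halts at a strict local minimum point $\hat\xi<2$ of $h$, with $h(\hat\xi)>h(3)+1/5$.*

(iv) *For every $B\ge B_0$,* $\mathrm{LS}_B(\xi_{\min})$ *halts at $3$ in the first case and below $2$ in the second.*

**COROLLARY 2.3.** *For affine instances, it is PSPACE-hard to decide whether* $\mathrm{LS}(\xi_{\min})$ *halts at a point not exceeding $2$. The same question for* $\mathrm{LS}_B$*, with $B$ given in unary, is PSPACE-complete.*

*Proof.* Hardness follows from the theorem. The iterates of $\mathrm{LS}_B$ have polynomial length, and each step is a convex quadratic program, solvable in polynomial time [8]. Hence $\mathrm{LS}_B$ can be simulated in polynomial space, with a counter to detect cycling. □

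## 3. Construction of the Hard Instances

We will use a small number $s=2^{-L}$. Throughout this section, $O(\cdot)$ hides a factor bounded by $2^{\mathrm{poly}(|S|)}$, where $|S|$ is the size of the circuit. This factor is independent of $s$, of the parameter $\xi$ and of the iteration. We impose finitely many conditions of the form $O(\sqrt s)\le1$. All of them hold when $L$ is a sufficiently large fixed polynomial in $|S|$.

### 3.1. REPRESENTATION OF SQUARES AND CIRCUITS

Let

$$\varphi(v)=\max_{j\in\mathbb Z}\{(2j+1)v-j(j+1)\}$$

be the piecewise linear interpolant of $v^2$ at the integers. The first lemma is a form of the well-known folding construction [2, 16].

**LEMMA 3.1.** *For $u>0$ and $|v|\le2^mu$, the number $u\varphi(v/u)$ is the minimum of $4^mu-\sum_{i=0}^m2^i\alpha_i$ subject to*

$$\alpha_{m+1}=v+2^mu,\qquad 0\le\alpha_{i-1}\le\min\{\alpha_i,\,2^iu-\alpha_i\},\quad i=1,\dots,m+1.$$

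*Proof.* By homogeneity assume $u=1$. Let $H_i$ interpolate $\alpha(2^i-\alpha)$ at the integers of $[0,2^i]$, so that $H_0=0$. The function $H_i$ is symmetric about the midpoint. On the left half it is increasing and equals $H_{i-1}(\alpha)+2^{i-1}\alpha$. By induction, the maximum of $\sum2^i\alpha_i$ is $H_{m+1}(v+2^m)=4^m-\varphi(v)$. □

For an integer $0\le\nu\le4N^4$, define

$$Y(\nu)=\begin{cases}2-\dfrac{S(c)}{2N},&\text{if }\nu\equiv-c^2\pmod{N^2}\text{ for some }1\le c<N\text{ with }S(c)\ne0,\\[2mm]0,&\text{otherwise.}\end{cases} \tag{3.1}$$

The squares $c^2$ are distinct and nonzero modulo $N^2$. Hence $Y$ is well defined and vanishes on multiples of $N^2$. We say that a real number $p$ *encodes* $\nu$ if $|4N^2p-\nu|<1/4$.

The next lemma enforces the gates of a circuit by penalties with geometrically decreasing weights. This idea goes back to Krentel [9] and was applied to quadratic programs in [4].

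**LEMMA 3.2.** *One can construct in polynomial time a polytope $Z$ of points $(p,z)$ with $0\le p\le N^2$, a linear function $y(z)$ and a quadratic function $\Pi(p,z)$ such that:*

(i) *$p^2+\Pi(p,z)$ is strictly convex, and $\Pi\ge0$ on $Z$.*

(ii) *There is an $O(1)$-Lipschitz map $z(p)$ on $[0,N^2]$ with $(p,z(p))\in Z$ and $\Pi(p,z(p))=0$.*

(iii) *If $(p,z)\in Z$ and $p$ encodes $\nu$, then $y(z(p))=Y(\nu)$ and $\|z-z(p)\|\le O(1)\,\Pi(p,z)$.*

*Proof.* Let

$$\chi(v)=\max\{0,4v+\tfrac12\}-\max\{0,4v-\tfrac12\}.$$

If $p$ encodes $\nu$, the binary digits of $\nu$ are obtained from the top down by

$$\beta_i=\chi\Big(4N^2p+\tfrac12-2^i-\sum_{l>i}2^l\beta_l\Big).$$

A NAND gate is $\chi(\frac32-\beta-\beta')$. Thus $Y(\nu)$ is a linear function $y(z)$ of polynomially many quantities

$$z_j=\max\{0,\ell_j(p,z_1,\dots,z_{j-1})\},\qquad j=1,\dots,M,$$

with $\ell_j$ affine. These equations define an $O(1)$-Lipschitz map $z(p)$. When $p$ encodes an integer, every argument of $\chi$ has absolute value at least $1/4$, so that $|\ell_j(p,z(p))|\ge1/2$.

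Let $A\ge1$ be an integer of polynomial length which bounds the absolute values of all coefficients of the $\ell_j$ and of all values $z_j(p)$. Define $Z$ by $0\le p\le N^2$ and $\max\{0,\ell_j\}\le z_j\le A$. Put

$$\Pi=\sum_{j=1}^M\delta^{2j}z_j(z_j-\ell_j),\qquad\delta=\frac1{MA}.$$

In the variables $p,\delta z_1,\dots,\delta^Mz_M$, the quadratic form of $p^2+\Pi$ has unit diagonal and off-diagonal entries of absolute value at most $1/(2M)$. It is therefore positive definite. The remaining assertions of (i) and (ii) are immediate.

For the inequality in (iii), let $\eta_j=z_j-\max\{0,\ell_j(p,z)\}\ge0$ and $\eta=\sum\eta_j$. Induction on $j$ gives a constant $C=O(1)$ such that

$$\|z-z(p)\|\le C\eta,\qquad|\ell_j(p,z)|\ge\tfrac12-C\eta .$$

Since $z_j(z_j-\ell_j)=\eta_j(\eta_j+|\ell_j|)$, we have

$$\delta^{-2M}\Pi\ge\max\{\eta^2/M,\ \eta(\tfrac12-C\eta)\}\ge\eta\min\Big\{\frac14,\frac1{4CM}\Big\}.\qquad□$$

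### 3.2. DEFINITION OF THE INSTANCE

The principal variables are $p,\rho,z$ and $w$. Abbreviate $u=1+s^2p$ and $t_0=1-1/(2N)$, and impose

$$(p,z)\in Z,\qquad t_0u\le\rho\le Nu, \tag{3.2}$$

$$w\ge0,\qquad s(\rho+w)\le u/2. \tag{3.3}$$

Let $D$ be the set defined by (3.2). Its diameter is $O(1)$. Put

$$\Lambda(u,v)=u\varphi(v/u)-v=\max_{j\in\mathbb Z}\{2jv-j(j+1)u\},\qquad R(\rho)=\frac18\Big(\rho+\frac13\Big)^4-\frac\rho{54},$$

and consider the convex function

$$\psi=\Big(1-\frac{s^2}{12}\Big)\Lambda\big(u,\rho-s^3y(z)\big)+s^2R(\rho)+2s^3\rho+s^2\big(p^2+\Pi(p,z)\big). \tag{3.4}$$

We first make $\psi$ piecewise linear. By rational elimination, write $p^2+\Pi$ as an affine function plus a positive combination of squares of linear forms. Replace each square $v^2$ by $\varphi_s(v)=s^8\varphi(v/s^4)$, and replace the fourth power $v^4$ in $R$ by $\varphi_s(\varphi_s(v))$. Call the result $\tilde\psi$. The one-sided derivatives of $\varphi_s$ differ from $2v$ by at most $s^4$. Hence

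$$E=\tilde\psi-\psi\quad\text{is }O(s^4)\text{-Lipschitz on }D. \tag{3.5}$$

By Lemma 3.1, $\tilde\psi$ is the minimum of an affine function $F$ over polynomially many bounded auxiliary variables subject to linear constraints. For the composite term we use the fact that $\varphi_s$ is nonnegative and is nondecreasing on $[0,\infty)$. These constraints, together with (3.2) and (3.3), define $X$. With $r=s(\rho+w)$, let

$$f_0=1-2u+s^2\big(F+(2N-1)w\big),\qquad f_1=u-r,\qquad f_2=u+r. \tag{3.6}$$

This is an affine instance of polynomial size, and $1/2\le f_1,f_2\le2$ on $X$.

It is convenient to replace $\xi$ by the parameter $t$ given by

$$\xi=\frac{1+st}{1-st}.$$

Then $\xi_{\min}$ corresponds to $t_0$, and $\xi=3$ to $t=1/(2s)$. The map $\tau$ becomes

$$T(t)=(\rho+w)/u,$$

evaluated at an optimal solution. Eliminating the auxiliary variables and using (2.3), we find that the subproblem minimizes

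$$G/s^2=\tilde\psi(p,\rho,z)+(2N-1)w+Q(p,\rho+w), \tag{3.7}$$

where

$$Q(p,\rho)=s^2p^2-\rho^2+\frac{2(\rho-tu)^2}{1-s^2t^2}.$$

Up to an affine term, $Q$ is the quadratic part of (2.2) divided by $s^2$, so it is convex.

The mechanism is as follows. The function $\Lambda$ has a crease along each ray $v=ku$. When $k-\frac12<t<k$, the solution falls onto that crease. The ratio $T(t)$ then forgets $t$ almost entirely, but the coordinate $p$ along the ray records it. The circuit reads $p$ and displaces the crease by $s^3y$. This places the next iterate just beyond a repelling point near $k+s^3$, and the following steps double the excess until it can be read at the next crease. The term $R$ and the factor $1-s^2/12$ cancel a drift of order $s^2$, which would otherwise swamp the displacement. The variable $w$ provides an exit after the last crease.

### 3.3. PROPERTIES OF THE SUBPROBLEM

For a constant $y$, define

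$$\Phi_y(p,\rho)=\Big(1-\frac{s^2}{12}\Big)\Lambda(u,\rho-s^3y)+s^2R(\rho)+2s^3\rho+s^2p^2+Q(p,\rho).$$

When $w=0$, the objective (3.7) equals

$$\Phi_{y(z)}(p,\rho)+s^2\Pi(p,z)+E(p,\rho,z). \tag{3.8}$$

Let $b(a)=\varphi(a)+a$. The subgradients of $\Lambda$ at $(u,v)$ are the vectors $(-b(a),2a)$ such that, with $j$ an integer,

$$a=j\ \text{ if }j<v/u<j+1,\qquad a\in[j-1,j]\ \text{ if }v/u=j. \tag{3.9}$$

The subgradients of $\Phi_y$ are accordingly $(s^2V_p,V_\rho)$, where $v=\rho-s^3y$ and

$$V_p=-\Big(1-\frac{s^2}{12}\Big)b(a)+4p-\frac{4t(\rho-tu)}{1-s^2t^2}, \tag{3.10}$$

$$V_\rho=\Big(1-\frac{s^2}{12}\Big)2a+s^2R'(\rho)+2s^3-2\rho+\frac{4(\rho-tu)}{1-s^2t^2}. \tag{3.11}$$

In the next two lemmas, $t=k+e$ with $k\in\{1,\dots,N-1\}$ and $|e|\le1/2$. Define

$$(\bar p,\bar\rho)=\begin{cases}\big(k(k+1)/4-e^2,\ k\big),&e\le0,\\ \big(k(k+1)/4+te,\ k+2e\big),&e\ge0.\end{cases} \tag{3.12}$$

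Observe that $1/4\le\bar p\le N^2/2$ and $1\le\bar\rho\le N$.

**LEMMA 3.3.** *Let $(p,\rho,z)$ minimize* (3.8) *over $D$.*

(i) *$p=\bar p+O(s^{1/2})$ and $\rho=\bar\rho+O(s^{3/2})$.*

(ii) *Together with $w=0$, this point minimizes* (3.7)*. Hence $T(t)=\rho/u$.*

(iii) *If $e\le1/4$ and $p$ encodes $\nu$, then $\Phi_{Y(\nu)}$ has a subgradient at $(p,\rho)$ with $V_p=O(s^2)$ and $V_\rho=O(s^4)$.*

*Proof.* (i) Let $\bar u=1+s^2\bar p$. At the point $(\bar p,\bar\rho\bar u)$, with $y=0$, the value $\bar a=2t-\bar\rho$ satisfies (3.9). The slope of $b$ on $[k-1,k]$ is $2k$, so both cases of (3.12) give

$$\bar p=b(\bar a)/4+t(\bar\rho-t).$$

Thus $V_p$ and $V_\rho$ are both $O(s^2)$ at that point.

Put $\Delta p=p-\bar p$ and $\Delta\rho=\rho-\bar\rho\bar u$. The quadratic form of $s^2p^2+Q$ at this displacement is at least

$$2s^2(\Delta p)^2-(\Delta\rho)^2+2(\Delta\rho-ts^2\Delta p)^2\ \ge\ s^2(\Delta p)^2+\tfrac12(\Delta\rho)^2 .$$

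The other terms of $\Phi_0$ are convex. Therefore

$$\Phi_0(p,\rho)-\Phi_0(\bar p,\bar\rho\bar u)\ge s^2(\Delta p)^2+\tfrac12(\Delta\rho)^2-O(s^4)-O(s^2)|\Delta\rho| .$$

On the other hand, compare the minimizer with $(\bar p,\bar\rho\bar u,z(\bar p))\in D$. We have $\Pi\ge0$, with equality at the latter point, and $\Phi_{y(z)}-\Phi_0=O(s^3)$ on $D$. In view of (3.5), the left side above is at most $O(s^3)$. This proves (i).

(ii) At the point in question, the derivative of (3.7) with respect to $w$ is

$$2N-1+2\rho-4t+O(s^2)=2N-1-2\bar a+O(s^{3/2}).$$

It is positive because $\bar a\le k\le N-1$. The problem is convex, and $w$ occurs only in its differentiable part. Optimality over $D$ for $w=0$ thus implies optimality over $D\times\{w\ge0\}$. Constraint (3.3) holds because $s$ is small.

(iii) Comparison with $(p,\rho,z(p))$ and Lemma 3.2 (iii) give

$$s^2\Pi(p,z)\le O(s^3)\|z-z(p)\|\le O(s^3)\,\Pi(p,z).$$

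Hence $\Pi(p,z)=0$ and $z=z(p)$. By (i), we have $0<p<N^2$ and $t_0u<\rho<Nu$. For all nearby $(p',\rho')$, the point $(p',\rho',z(p'))$ therefore lies in $D$, and $p'$ still encodes $\nu$. On these points (3.8) is $\Phi_{Y(\nu)}$ plus an $O(s^4)$-Lipschitz function of $(p',\rho')$. Consequently the convex function $\Phi_{Y(\nu)}$ has a subgradient of norm $O(s^4)$ at $(p,\rho)$. □

**LEMMA 3.4.** *Let $\omega=1/(32N^3)$.*

(i) *Suppose that $|e+c/(2N)|\le\omega$ for an integer $1\le c<N$. If $S(c)=0$, then $T(t)=k$. Otherwise*

$$T(t)=k+s^3\Big(2-\frac{S(c)}{2N}\Big)+O(s^5).$$

(ii) *If $|e|\le\omega$, then*

$$T(t)=k+\max\{0,\ 2e-s^3+O(s^2|e|+s^4)\}.$$

(iii) *If $\omega\le e\le1/2$, then $T(t)=k+2e+O(s^{3/2})$.*

*Proof.* Part (iii) follows from Lemma 3.3 (i) and (ii).

(i) The number $4N^2\bar p$ is within $1/8$ of $\nu=N^2k(k+1)-c^2$. Hence $p$ encodes $\nu$, and Lemma 3.3 (iii) applies. From (3.11),

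$$a=2t-\rho+O(s^2)=k+2e+O(s^{3/2}).$$

Since $-1+1/(2N)\le2e\le-1/(2N)$, we have $k-1<a<k$. By (3.9), this forces $\rho-s^3Y(\nu)=ku$. Thus $T(t)=k+s^3Y(\nu)/u$, and (3.1) gives the assertion.

(ii) Now $4N^2\bar p$ is within $1/8$ of $N^2k(k+1)$. Hence Lemma 3.3 (iii) applies with $Y(\nu)=0$, and $v/u=T$. From (3.11),

$$(T-k)+(a-k)=2e+O(s^2). \tag{3.13}$$

Lemma 3.3 (i) gives $|T-k|<1/2$. If $T<k$, then $a=k-1$, contrary to (3.13). It follows from (3.9) that

$$T-k\ge0\ge a-k,\qquad (T-k)(a-k)=0. \tag{3.14}$$

Put $\varepsilon=|e|+s^2$. By (3.13) and (3.14), both $T-k$ and $a-k$ are $O(\varepsilon)$, and so are $\rho-k$ and $\rho-tu$. Equation (3.10) now yields $p=k(k+1)/4+O(\varepsilon)$.

We substitute these estimates into (3.11). Since $R'(\rho)=(\rho^3+\rho^2)/2+\rho/6$,

$$\Big(1-\frac{s^2}{12}\Big)2a+s^2R'(\rho)=2a+\frac{s^2k^2(k+1)}2+O(s^2\varepsilon).$$

Since $\rho=Tu$,

$$-2\rho+\frac{4(\rho-tu)}{1-s^2t^2}=(1+s^2p)(2T-4t)+O(s^2\varepsilon)=2T-4t-\frac{s^2k^2(k+1)}2+O(s^2\varepsilon).$$

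The terms of order $s^2$ cancel, and we obtain

$$(T-k)+(a-k)=2e-s^3+O(s^2\varepsilon).$$

By (3.14), $T-k$ is the positive part of the right side. □

**LEMMA 3.5.** *If $N-\frac12<t\le1/(2s)$, then either $T(t)=1/(2s)$ or*

$$T(t)\ge t+\tfrac12\big(t-N+\tfrac12\big).$$

*Proof.* If $T<1/(2s)$, then $w$ can be increased at the optimal solution, so the derivative of (3.7) with respect to $w$ is nonnegative. Dividing it by $u\ge1$, we get

$$2N-1-2T+\frac{4(T-t)}{1-s^2t^2}\ge0 .$$

Equivalently,

$$\Big(\frac4{1-s^2t^2}-2\Big)(T-t)\ge2t-2N+1.$$

The first factor lies between $2$ and $10/3$. □

### 3.4. BEHAVIOR OF THE PROCEDURE

*Proof of Theorem 2.2.* Let $B_0=5L$. For $\xi\ge1$, an error of at most $s^5$ in $\xi$ changes $t$ by at most $s^4$. We can therefore treat LS and $\mathrm{LS}_B$ together by allowing this error at each step.

By Lemma 3.4 (ii) and (iii), for $1\le k<N$ one step performs the doubling

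$$k+s^3+\gamma\ \longmapsto\ k+s^3+2\gamma\,(1+O(s)),\qquad\frac{s^3}4\le\gamma\le\frac12-s^3. \tag{3.15}$$

Here we used $s^4\le4s\gamma$, and also $\gamma\ge\omega/2$ in the range of part (iii).

Say that the procedure is *at stage $k$* if $c_k\ne0$ and

$$\Big|t-k+\frac{c_k}{2N}\Big|\le\omega .$$

It starts at stage 1. Suppose that it is at stage $k<N$ and that $c_{k+1}\ne0$. Put $\mu=1-c_{k+1}/(2N)$, so that $1/2<\mu\le1-1/(2N)$. By Lemma 3.4 (i), the next iterate is $k+s^3+\gamma_0$ with $\gamma_0=s^3\mu(1+O(s))$. Applying (3.15) repeatedly gives

$$\gamma_i=2^is^3\mu\,(1+O(Ls)),\qquad i=0,\dots,3L.$$

For $i<3L$ these values lie in the range required by (3.15), which justifies the induction. Since $2^{3L}s^3=1$, the last iterate is $k+\mu+O(\sqrt s)$. The procedure is then at stage $k+1$. Errors do not accumulate from stage to stage, because the estimate in Lemma 3.4 (i) depends on $t$ only through $k$ and $c$. All these steps strictly increase $t$, so none of them halts.

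Suppose that the orbit reaches 0, and let $K$ be the first index with $c_{K+1}=0$. The numbers $c_1,\dots,c_K$ are distinct and nonzero, so $K<N$. At stage $K$, Lemma 3.4 (i) gives $T(t)=K$. By Lemma 3.4 (ii), $T$ is identically $K$ on $|t-K|\le s^3/4$. Hence LS halts at the corresponding point $\hat\xi=1+O(s)$, and $\mathrm{LS}_B$ halts at its rounded value. By Lemma 2.1 (ii), $\hat\xi$ is a strict local minimum point of $h$.

Suppose that the orbit never reaches 0. The procedure then arrives at stage $N$, where $t\ge N-\frac12+1/(4N)$. By Lemma 3.5, each further step increases $t$ by at least $1/(8N)$ or takes it to $1/(2s)$. That point is fixed and corresponds to $\xi=3$, which rounding neither changes nor exceeds. Both procedures halt there.

It remains to compare the values. By (3.6),

$$g_0=s^4p^2-r^2+s^2\big(F+(2N-1)w\big),$$

where $F\ge\tilde\psi=O(1)$. A feasible point with $r=u/2$ and $F=\tilde\psi$ has $g_0=-1/4+O(s)$. By Lemma 3.5, every fixed point other than $\xi=3$ has $t\le N-\frac12$. At such a point $r=stu=O(s)$, and hence $h(\xi)=g_0(x^*(\xi))\ge-O(s^2)$. Every global minimum point of $h$ is a fixed point, so it equals 3. It also follows that $h(\hat\xi)>h(3)+1/5$. □

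When the orbit reaches 0, LS solves exactly $(K-1)(3L+1)+2$ subproblems. For $S(c)=c+1\bmod N$ we have $K=N-1$, although the instance has size polynomial in $\log N$.

## 4. Local Search with a Safeguarded Step

### 4.1. THE LONGEST SAFE STEP

In the instance above, each of $t=1,\dots,N-1$ is a local minimum point. The simulation continues only because the procedure steps over these points. Let us determine how far such an overshoot can go for a general (GCMP). We measure steps by

$$\Delta(\xi,\zeta)=\frac{\zeta-\xi}{\zeta+\xi}.$$

**THEOREM 4.1.** (i) *Let $d=\Delta(\xi,\tau(\xi))$. Every stationary point $\zeta$ of $h$ satisfies*

$$|\Delta(\xi,\zeta)|\ge\frac{|d|}{\sqrt{1+d^2}}. \tag{4.1}$$

(ii) *For any $\xi>0$ and $0<|d|<1$, there are affine functions on $X=[0,1]$, with real coefficients, such that $\Delta(\xi,\tau(\xi))=d$ and the unique global minimum point $\zeta$ of $h$ satisfies $\Delta(\xi,\zeta)=d/\sqrt{1+d^2}$.*

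*Proof.* (i) Write $\tau=\tau(\xi)$. The values of $(f_1,f_2)$ at $x^*(\xi)$ and $x^*(\zeta)$ have the forms $y_1(1,\tau)$ and $\lambda y_1(1,\zeta)$. Apply (2.4) for each of the two parameters at the solution for the other, and add the inequalities. The terms in $f_0$ cancel, leaving

$$2\xi\zeta\lambda^2-(\xi+\zeta)(\xi+\tau)\lambda+\xi^2+\tau^2\le0 .$$

The discriminant in $\lambda$ must be nonnegative, that is,

$$\frac{4\xi\zeta}{(\xi+\zeta)^2}\cdot\frac{2(\xi^2+\tau^2)}{(\xi+\tau)^2}\le1 .$$

The two factors are $1-\Delta(\xi,\zeta)^2$ and $1+d^2$. This gives (4.1).

(ii) Replacing $(f_1,f_2)$ by $(f_1/\sqrt\xi,\sqrt\xi f_2)$ multiplies all parameters by $\xi$, so it suffices to treat $\xi=1$. Let $\kappa=\sqrt{1+d^2}$ and

$$u=1+d^2x,\qquad r=d+d(\kappa-1)x,$$

$$f_0=-2d^2\kappa x,\qquad f_1=u-r,\qquad f_2=u+r.$$

Both factors are positive on $[0,1]$, and $\Delta(1,f_2/f_1)=r/u$. The convex function $G(x,1)=f_0+u^2+r^2$ has derivative zero at $x=0$, where $r/u=d$. The function $g_0=f_0+u^2-r^2$ is strictly convex because $\kappa-1<|d|$. Its derivative vanishes at $x=1$, where $r/u=d/\kappa$. □

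### 4.2. THE SAFEGUARDED PROCEDURE

**Procedure SLS($\xi$)**

1. Solve $\mathrm P(\xi)$ and put $d=\Delta(\xi,\tau(\xi))$. Stop if $d=0$.
2. Replace $\xi$ by $\xi\,(d+\sqrt{1+d^2})^2$ and repeat. □

The new point $\xi^+$ satisfies $\Delta(\xi,\xi^+)=d/\sqrt{1+d^2}$. In this measure, the step is shorter than that of LS by at most $|d|^3/2$. By Theorem 4.1 (ii), any rule that uses only $\xi$ and $\tau(\xi)$ and ever moves farther in the same direction passes the global minimum point of some instance.

**THEOREM 4.2.** *Let $[\xi_l,\xi_r]\subset(0,\infty)$ contain all ratios $f_2(x)/f_1(x)$, $x\in X$.*

(i) *The iterates of* $\mathrm{SLS}(\xi_l)$ *increase to the least stationary point of $h$, and those of* $\mathrm{SLS}(\xi_r)$ *decrease to the greatest. At every iteration, all global minimum points of $h$ lie between the two.*

(ii) *For affine instances, deciding whether the limit of* $\mathrm{SLS}(\xi_l)$ *is at most a given rational number $\bar\xi$ belongs to NP.*

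*Proof.* (i) The fixed points of $\tau$ form a nonempty closed subset of $[\xi_l,\xi_r]$. Let $\zeta$ be the least one. Since $\tau(\xi_l)\ge\xi_l$, continuity gives $\tau(\xi)>\xi$ on $[\xi_l,\zeta)$. On this interval (4.1) implies $\xi<\xi^+\le\zeta$. The iterates therefore converge, and $d=0$ at their limit, which must be $\zeta$. The other end is symmetric.

(ii) When $f_2(x)=\xi f_1(x)$, the gradients of $G(\cdot,\xi)$ and $g_0$ at $x$ coincide. The fixed points of $\tau$ are thus exactly the ratios $f_2/f_1$ at the Karush–Kuhn–Tucker points of (2.1). By (i), the answer is affirmative if and only if one of these points satisfies $f_2(x)\le\bar\xi f_1(x)$. Once the set of binding constraints is guessed, this is a system of linear equations and inequalities in $x$ and the multipliers. □

Hence, unless NP = PSPACE, the hardness in Corollary 2.3 disappears after a third-order correction of the step. The same correction makes the reduction of the range proposed in [10] valid for every (GCMP).
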